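\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title[Isometries of spaces of random measures]{The Wasserstein Space of Equivariant Random Measures Determines the Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
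The equivariant random measures on a Riemannian manifold $M$ that are defined on a given probability space $\Omega$ form a metric space under the optimal $L^p$ transportation cost per volume. We ask what this metric space knows about the group action on $\Omega$. For ergodic actions, $\dim M\geq2$ and $1\leq p<\infty$, we prove that every isometry between two such spaces comes from a measure preserving map between the suspensions which is isometric along the leaves. For free actions the metric space is thus a complete invariant of $M$ together with the induced action of its isometry group. For instance, the spaces over two Bernoulli shifts on $\Z^n$, $n\geq2$, are isometric exactly when the entropies agree. These spaces contain no Dirac masses, and the proof proceeds by recovering convex combinations from the metric.
\end{abstract}
\maketitle

\section{Introduction and Statement of Main Results}

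By a \emph{system} we mean a complete connected Riemannian manifold $(M,d)$, a group $G$ of isometries whose action on $M$ is free, properly discontinuous and cocompact, and a measure preserving action $(\theta_g)_{g\in G}$ on a standard probability space $(\Omega,\P)$. We fix a bounded Borel fundamental region $B_0$ and normalize the volume $m$ by $m(B_0)=1$. A random measure $\mu^\bullet$ on $M$ is equivariant if $\mu^{\theta_g\omega}=g_*\mu^\omega$, and its intensity is $\EE[\mu^\bullet(B_0)]$. Building on \cite{HS}, Huesmann \cite{H} showed that for $1\leq p<\infty$ the formula
$$\W_p^p(\mu^\bullet,\nu^\bullet)\ =\ \inf_{q^\bullet}\ \EE\left[\int_{M\times B_0}d^p(x,y)\,q^\bullet(dx,dy)\right],$$
where $q^\bullet$ ranges over equivariant couplings, defines a metric on
$$\PP_p\ =\ \{\mu^\bullet \text{ equivariant of unit intensity}:\ \W_p(m,\mu^\bullet)<\infty\}.$$
Random measures that agree almost surely are identified.

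The points of $\PP_p$ are random variables on $\Omega$ and not laws, in contrast to the space studied in \cite{EHJM}. So $\PP_p$ is a metric space attached to a dynamical system. \emph{How much of the system can be read off from the distances alone?} For example, do the equivariant random measures on $\R^2$ that can be built from i.i.d.\ coins on $\Z^2$ have the same geometry as those that can be built from i.i.d.\ dice?

\medskip

The answer is expressed in terms of the \emph{suspension} $X=(M\times\Omega)/G$, whose points are the classes $[x,\omega]=[gx,\theta_g\omega]$. The images of the sets $M\times\{\omega\}$ are called \emph{leaves}. The distance along the leaves is
$$D([x,\omega],[y,\omega'])\ =\ \min\{d(gx,y):\ \theta_g\omega=\omega'\}\ \in\ [0,\infty].$$
The measure $m\otimes\P$ induces a probability measure on $X$, again denoted by $m$. A Borel union of leaves of measure zero is called \emph{negligible}. The objects belonging to a second system, with possibly different manifold and group, carry a prime. An \emph{isomorphism} $\Theta:X\to X'$ is a Borel bijection between complements of negligible sets which carries $D$ to $D'$ and $m$ to $m'$.

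Equivariant random measures can be regarded as measures on $X$ (see section \ref{s:setup}), and then every isomorphism induces an isometry $\Theta_*:\PP_p\to\PP_p'$. Isometries are always understood to be surjective. Our main result says that there are no others.

\begin{theorem}\label{thm:main}
Consider two ergodic systems with $\dim M\geq2$, and let $1\leq p<\infty$. Every isometry $\Phi:\PP_p\to\PP_p'$ is of the form $\Phi=\Theta_*$ for an isomorphism $\Theta:X\to X'$, which is unique up to a negligible set.
\end{theorem}

In particular, every isometry maps $m$ to $m'$. For free actions the theorem can be translated into the usual language of ergodic theory. The group $G$ is a cocompact lattice in the full isometry group $H$ of $M$. The \emph{induced action} is the action of $H$ by right multiplication on $Z=G\backslash(H\times\Omega)$, equipped with the probability measure coming from Haar measure and $\P$.

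\begin{theorem}\label{thm:free}
In the situation of Theorem \ref{thm:main}, assume that the actions on $\Omega$ and $\Omega'$ are essentially free. Then $\PP_p$ and $\PP_p'$ are isometric if and only if $M$ and $M'$ are isometric and, after identifying them, the two induced actions of $H$ are isomorphic. The isometry group of $\PP_p$ is isomorphic to the group of measure preserving automorphisms of $Z$ that commute with $H$.
\end{theorem}

If $H=G$, then $\PP_p$ is a complete conjugacy invariant for free ergodic actions of $G$. In the Euclidean case we obtain the following, which shows that coins and dice can be told apart.

\begin{corollary}\label{cor:euclid}
Let $M=M'=\R^n$ and $G=G'=\Z^n$ with $n\geq2$, and let $\theta,\theta'$ be essentially free and weakly mixing. Then $\PP_p$ and $\PP_p'$ are isometric if and only if $(\theta_g)_g$ is isomorphic to $(\theta'_{Rg})_g$ for some signed permutation matrix $R$. For Bernoulli shifts this happens if and only if the entropies are equal.
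\end{corollary}

The core of the paper is the next statement, which does not need ergodicity.

\begin{theorem}\label{thm:affine}
Consider two systems with $\dim M\geq2$, and let $1\leq p<\infty$. Every isometry $\Phi:\PP_p\to\PP_p'$ is affine, that is,
$$\Phi((1-t)\mu+t\nu)=(1-t)\Phi(\mu)+t\Phi(\nu)\qquad\text{for all }\mu,\nu\in\PP_p,\ t\in[0,1].$$
\end{theorem}

The corresponding assertion for the classical quadratic Wasserstein space over $\R^n$ is false. Kloeckner \cite{K} found that rotating each measure about its own barycenter is an isometry, and this map is not affine. Accordingly, our proof for $p>1$ has a local and a global part. The local part shows that $\Phi$ is affine in the directions in which mass is split symmetrically, so that barycenters do not move. The global part applies the ergodic theorem to the geodesic flow on the leaves and shows that, for equivariant measures, these directions are dense.

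\medskip

Isometries of classical Wasserstein spaces have been studied extensively since \cite{K}. Rigidity was proved in negative curvature by Bertrand and Kloeckner \cite{BK}, in positive curvature by Santos-Rodr\'iguez \cite{SR}, and for tori and spheres with any exponent by Geh\'er, Titkos and Virosztek \cite{GTV}. Lenze \cite{L} showed that for $p=2$ a Riemannian manifold is rigid exactly when it has no Euclidean factor. For more general base spaces see the recent preprints \cite{P1,P2}. Our setting meets the classical one when $\Omega$ is a single finite orbit, in which case $X$ is a closed manifold. As far as we know, the classical proofs all rest on recognizing the Dirac masses, which form a copy of the base space. When $\P$ has no atoms this route is closed: $D$ is infinite for almost every pair of points, and every element of $\PP_p$ gives mass zero to every leaf. We know of no earlier result on isometries in this case.

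Several of our tools have predecessors. Measures with perpendicular supports, for which all couplings are optimal, are used in \cite{K,GTV}. Information is propagated along non-branching geodesics in \cite{SR}. Our last step is an argument of Banach--Stone type for Lipschitz functions, cf.\ \cite{We}. Transport distances for extended metrics and on foliations are treated in \cite{AES} and \cite{LPR}. Our isomorphisms are the Riemannian counterpart of the isometric orbit equivalences of Joseph \cite{J}, and the passage from Theorem \ref{thm:main} to Corollary \ref{cor:euclid} parallels his rigidity theorem for Cayley graphs.

\subsection{Outline}
Section \ref{s:setup} describes $\PP_p$ as a space of measures on $X$. Section \ref{s:split} contains the local argument. In section \ref{s:affine} we prove Theorem \ref{thm:affine}, treating $p=1$ separately. Theorem \ref{thm:main} is proved in section \ref{s:rec}, and Theorem \ref{thm:free} and Corollary \ref{cor:euclid} in section \ref{s:free}.

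\section{Set-up}\label{s:setup}

This section collects the facts about a single system that we need. We fix $p\in[1,\infty)$ and write $\W=\W_p$.

\subsection{The suspension}
The group $G$ is countable. We may assume that $\Omega$ is a compact metric space and that the $\theta_g$ are homeomorphisms: realize $\P$ on $[0,1]$ and pass to the law of $(\theta_g\omega)_g$ on $[0,1]^G$. This changes $X$ only by a negligible set. Then $X$ is compact and metrizable, and $B_0\times\Omega\to X$ is a Borel isomorphism.

Each leaf is a complete Riemannian manifold covering $M/G$. We fix $r>0$ such that $10r$ is less than the injectivity radius of $M/G$, and put $\bar d(x,y)=\min_gd(gx,y)$. We always have $D([x,\omega],[y,\omega'])\geq\bar d(x,y)$. If $d(x,y)\leq4r$, then
\begin{equation}\label{eq:local}
D([x,\omega],[y,\omega])=\bar d(x,y)=d(x,y),\qquad D([x,\omega],[y,\omega'])>4r\ \text{ for }\omega'\neq\omega.
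\end{equation}
Lipschitz constants of functions on $X$ always refer to $D$.

\begin{lemma}\label{lem:hk}
There are continuous functions $h_k$ on $X$, $k\in\N$, such that $D(\xi,\eta)=\sup_k|h_k(\xi)-h_k(\eta)|$. In particular, $D$ is lower semicontinuous.
\end{lemma}
\begin{proof}
For $x\in M$ and $\varphi\in C(\Omega)$ the function
$$h_{x,\varphi}([y,\omega])=\max_{g\in G}\big(\varphi(\theta_g\omega)-d(gy,x)\big)_+$$
is well defined, continuous and $1$-Lipschitz. Let $\xi=[x,\omega]$, $\eta=[y,\omega']$ and $0<a<D(\xi,\eta)$. Only finitely many $g$ satisfy $d(gy,x)\leq a$, and for these $\theta_g\omega'\neq\omega$. Choose $\varphi:\Omega\to[0,a]$ vanishing at these points $\theta_g\omega'$ with $\varphi(\omega)=a$. Then $h_{x,\varphi}(\xi)=a$ and $h_{x,\varphi}(\eta)=0$. It remains to take a uniformly dense sequence in this family.
\end{proof}

\subsection{Random measures as measures on $X$}
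To an equivariant random measure $\mu^\bullet$ of finite intensity we associate the image $\mu$ of $1_{B_0}(x)\mu^\omega(dx)\P(d\omega)$ in $X$. By disintegration, this is a bijection onto the finite Borel measures on $X$ that vanish on negligible sets. The intensity becomes the total mass.

\begin{lemma}\label{lem:W}
We have $\W^p(\mu^\bullet,\nu^\bullet)=\min_\pi\int D^p\,d\pi$, where $\pi$ ranges over the couplings of $\mu$ and $\nu$ on $X\times X$.
\end{lemma}
\begin{proof}
Let $Y=(M\times M\times\Omega)/G$. Both $B_0\times M\times\Omega$ and $M\times B_0\times\Omega$ are fundamental regions for this quotient. Hence equivariant couplings correspond to measures on $Y$ whose two projections to $X$ are $\mu$ and $\nu$, and the mean cost is the integral of $d^p$ over $Y$. The map $Y\to X\times X$ has image $\{D<\infty\}$ and does not increase distances. It has a Borel section preserving distances, obtained by taking the first minimizing $g$ in the definition of $D$. So the two infima agree. The minimum is attained because $D$ is lower semicontinuous \cite[Theorem 4.1]{V}.
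\end{proof}

A measure at finite distance from $m$ vanishes on negligible sets. Thus $\PP_p$ is the set of all Borel probability measures on $X$ at finite distance from $m$, and we drop the bullets. It is now clear that isomorphisms induce isometries. By mixing couplings one sees that $\W^p$ is jointly convex, that $\PP_p$ is convex, and that $(1-t)\mu+t\nu$ depends continuously on $(t,\mu,\nu)$.

To verify optimality we use the \emph{nearest neighbour principle}. Suppose that $\nu$ is concentrated on $S$ and that some coupling of $\mu$ and $\nu$ sends almost every point to a nearest point of $S$. Then the optimal couplings are precisely the couplings with this property.

\subsection{Elementary measures}
For $y\in M$ and $w\in L^1(\Omega)$ let $w[y]$ be the image of $w\P$ under $\omega\mapsto[y,\omega]$. As a random measure this is $\sum_gw(\theta_g^{-1}\omega)\delta_{gy}$, an orbit with random weights. We write $[y]$ if $w\equiv1$, and we note that
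\begin{equation}\label{eq:shift}
w[gy]=(w\circ\theta_g)[y].
\end{equation}
A measure is \emph{elementary} if it is a finite sum $\sum_iw_i[y_i]$ with $w_i\geq0$ and $\sum_iw_i\equiv1$. Several of the $y_i$ may lie in the same orbit. We fix a base point $o\in M$.

\begin{lemma}\label{lem:dense}
The elementary measures form a dense subset of $\PP_p$.
\end{lemma}
\begin{proof}
Both $m$ and any elementary measure arise from $[o]$ by a bounded displacement. Given $\mu\in\PP_p$, take an equivariant coupling $q^\bullet$ of $[o]$ and $\mu$ of finite cost, and put $\kappa^\omega=q^\omega(\{o\}\times\cdot)$. This is a probability kernel with $\EE\int d^p(o,y)\kappa^\bullet(dy)<\infty$, and $\mu$ is the image of $\kappa^\omega(dy)\P(d\omega)$ in $X$. Let $T_N:M\to M$ be a Borel map with finite range which moves the points of $B(o,N)$ by at most $1/N$ and sends all others to $o$. The kernels $(T_N)_*\kappa^\omega$ define elementary measures converging to $\mu$.
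\end{proof}

\subsection{Midpoints}
A \emph{midpoint} of two points at finite distance is a point at half that distance from both. If $\xi_1$ is a midpoint of $\xi_0,\xi_2\in X$, then $\xi_2$ is determined by $\xi_0$ and $\xi_1$, because Riemannian geodesics do not branch. We write $\xi_2=\mathrm{ext}(\xi_0,\xi_1)$. This partially defined map has a Borel graph and is therefore Borel.

\begin{lemma}\label{lem:mid}
Let $p>1$ and let $\nu_1$ be a midpoint of $\nu_0,\nu_2\in\PP_p$. Let $(\xi_0,\xi_1,\xi_2)$ be a random triple such that $(\xi_0,\xi_1)$ and $(\xi_1,\xi_2)$ are optimal couplings of $(\nu_0,\nu_1)$ and $(\nu_1,\nu_2)$. Then $(\xi_0,\xi_2)$ is optimal and $\xi_1$ is almost surely a midpoint of $\xi_0,\xi_2$. In particular, $\nu_2=\mathrm{ext}_*\pi$ for every optimal coupling $\pi$ of $\nu_0$ and $\nu_1$.
\end{lemma}
\begin{proof}
With $D_{ij}=D(\xi_i,\xi_j)$ we have
$$\W(\nu_0,\nu_2)\leq\|D_{02}\|_p\leq\|D_{01}+D_{12}\|_p\leq\|D_{01}\|_p+\|D_{12}\|_p=\W(\nu_0,\nu_2).$$
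So equality holds throughout, and strict convexity of $L^p$ gives $D_{01}=D_{12}=D_{02}/2$. By the gluing lemma, every optimal $\pi$ occurs in such a triple.
\end{proof}

\section{Splitting of mass}\label{s:split}

In this section and the next, $\dim M\geq2$ and $\Phi:\PP_p\to\PP_p'$ is an isometry. We pull back the averaging operation of $\PP_p'$ by setting
$$\mu_0\oplus\mu_1\ :=\ \Phi^{-1}\big(\tfrac12\Phi(\mu_0)+\tfrac12\Phi(\mu_1)\big).$$
Convexity of $\W^p$ on $\PP_p'$ gives
\begin{equation}\label{eq:convex}
\W^p(\mu_0\oplus\mu_1,\nu)\ \leq\ \tfrac12\W^p(\mu_0,\nu)+\tfrac12\W^p(\mu_1,\nu)\qquad\text{for all }\nu\in\PP_p.
\end{equation}

\begin{definition}
The pair $(\mu_0,\mu_1)$ is \emph{straight} if $\mu_0\oplus\mu_1=\frac12(\mu_0+\mu_1)$.
\end{definition}

The straight pairs form a closed set. By continuity, Theorem \ref{thm:affine} follows once all pairs are straight. Our goal here is to prove this, for $p>1$, when $\mu_1$ arises from $\mu_0$ by splitting mass symmetrically. We first show that straightness persists when atoms move along geodesics.

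\begin{lemma}\label{lem:cont}
Let $p>1$, $N\geq2$, and let $\gamma_i:[0,1]\to M$ be finitely many geodesics, some of which may be constant. Assume that
\begin{equation}\label{eq:short}
\bar d\big(\gamma_i(s+\tfrac2N),\gamma_l(s)\big)\ \geq\ \tfrac2N|\dot\gamma_i|\qquad\text{for all }i,l\text{ and }0\leq s\leq1-\tfrac2N.
\end{equation}
For nonnegative weights $w=(w_i)_i$ in $L^1(\Omega)$ put $\mu^w_k=\sum_iw_i[\gamma_i(k/N)]$. Suppose that $\mu_0^u,\mu_0^w\in\PP_p$ and that $(\mu_k^u,\mu_k^w)$ is straight for $k=0,1$. Then $(\mu_N^u,\mu_N^w)$ is straight.
\end{lemma}
\begin{proof}
Put $E(w)=N^{-p}\sum_i\EE[w_i]\,|\dot\gamma_i|^p$. Transport along the $\gamma_i$ gives $\W^p(\mu^w_{k-1},\mu^w_k)\leq E(w)$. By \eqref{eq:short} and the nearest neighbour principle, $\W^p(\mu^w_{k-1},\mu^w_{k+1})=2^pE(w)$. So the first bound is an equality, and $\mu^w_k$ is a midpoint of $\mu^w_{k-1}$ and $\mu^w_{k+1}$. The same holds for $u$ and for $\bar w=\frac12(u+w)$.

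Assume that the pairs with indices $k-1$ and $k$ are straight. Let $\pi^u$ be an optimal coupling of $\Phi(\mu^u_{k-1})$ and $\Phi(\mu^u_k)$, and define $\pi^w$ likewise. Then $\pi=\frac12(\pi^u+\pi^w)$ couples $\Phi(\mu^{\bar w}_{k-1})$ and $\Phi(\mu^{\bar w}_k)$. Its cost is $\frac12(E(u)+E(w))=E(\bar w)$, so it is optimal. Lemma \ref{lem:mid}, applied three times in $\PP_p'$, yields
$$\Phi(\mu^{\bar w}_{k+1})=\mathrm{ext}_*\pi=\tfrac12\mathrm{ext}_*\pi^u+\tfrac12\mathrm{ext}_*\pi^w=\tfrac12\Phi(\mu^u_{k+1})+\tfrac12\Phi(\mu^w_{k+1}).$$
The claim follows by induction.
\end{proof}

\begin{proposition}\label{prop:split}
Let $p>1$, let $\mu_0=\sum_jw_j[y_j]\in\PP_p$ be a finite sum with $w_j\geq0$, and let $v_j\in T_{y_j}M$ with $|v_j|\leq r$. Then $\mu_0$ and
$$\mu_1=\sum_j\frac{w_j}2\big([\exp v_j]+[\exp(-v_j)]\big)$$
form a straight pair.
\end{proposition}
\begin{proof}
We replace each $y_j$ by a tiny rectangle, show that its two diagonals give a straight pair, and then pull one diagonal apart. All measures below arise from $\mu_0$ by bounded displacements and hence belong to $\PP_p$.

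\medskip
i) \emph{General position.} Put $Z_j(t)=\{y_j,\exp(tv_j),\exp(-tv_j)\}$. For $j\neq l$ consider the pairs $(v_j,v_l)\in TM\times TM$ for which $Z_j(t)$ meets a $G$-translate of $Z_l(t)$ at some time $t$. Up to countably many choices, they are smoothly parametrized, via the geodesic flow, by $t$, the meeting point and two tangent vectors at that point. As $1+3\dim M<4\dim M$, they form a null set. Since straightness is a closed condition, we may perturb the $y_j$ and $v_j$ and assume that $0<|v_j|<r$ and
\begin{equation}\label{eq:generic}
\min_{j\neq l}\ \min_{0\leq t\leq1}\ \bar d(Z_j(t),Z_l(t))\ >\ 0.
\end{equation}

ii) \emph{The rectangles.} Fix $j$ and suppress it in the notation. We use normal coordinates at $y$, and choose $C\geq1$ with $|x-x'|\leq Cd(x,x')$ on $B(y,2r)$. Pick $u\perp v$ with $|u|=6C|v|$. Let $N$ be large; all error terms refer to $N\to\infty$. Put $x^\pm=\pm u/N$. On the scale $1/N$ the metric converges to the Euclidean one. So the intermediate value theorem, applied in the direction $u$, gives points
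$$z^\pm=\pm v/N+o(1/N)\qquad\text{with}\qquad d(z^\pm,x^+)=d(z^\pm,x^-).$$
Let $a^\pm$ be the midpoint of $x^\pm,z^\pm$, and let $b^\pm$ be the midpoint of $x^\pm,z^\mp$. Then
\begin{equation}\label{eq:rect}
a^\pm=\pm\frac{u+v}{2N}+o(1/N),\qquad b^\pm=\pm\frac{u-v}{2N}+o(1/N).
\end{equation}
For a family $s=(s_j)_j$ of measurable functions $s_j:\Omega\to[0,1]$ put
$$\rho_s=\sum_j\frac{w_j}2\Big(s_j\big([a_j^+]+[a_j^-]\big)+(1-s_j)\big([b_j^+]+[b_j^-]\big)\Big).$$

iii) \emph{The pair $(\rho_0,\rho_1)$ is straight.} Let
$$\alpha=\sum_j\frac{w_j}2\big([x_j^+]+[x_j^-]\big),\qquad\beta=\sum_j\frac{w_j}2\big([z_j^+]+[z_j^-]\big).$$
By \eqref{eq:local} and \eqref{eq:generic}, the nearest neighbours of $[z_j^\pm,\omega]$ among all points $[x_l^+,\omega']$, $[x_l^-,\omega']$ are exactly $[x_j^+,\omega]$ and $[x_j^-,\omega]$. Hence the optimal couplings of $\alpha$ and $\beta$ are those that preserve $j$ and $\omega$. They put weight $w_js_j/2$ on each of the pairs $(x_j^\pm,z_j^\pm)$ and weight $w_j(1-s_j)/2$ on each of the pairs $(x_j^\pm,z_j^\mp)$, with $s$ arbitrary. By Lemma \ref{lem:mid}, the midpoints of $\alpha$ and $\beta$ are therefore exactly the measures $\rho_s$.

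Inequality \eqref{eq:convex} with $\nu=\alpha$ and $\nu=\beta$ shows that $\rho_0\oplus\rho_1$ is one of these midpoints, say $\rho_s$. Put $\chi_j=1_{\{s_j<1/2\}}$. By \eqref{eq:rect}, the short sides of the $j$-th rectangle join $a_j^+$ to $b_j^+$ and $a_j^-$ to $b_j^-$. The measure $\rho_\chi$ charges only one diagonal for each $j$ and $\omega$. So the nearest neighbour principle gives, for every family $s'$,
$$\W^p(\rho_{s'},\rho_\chi)=\sum_j\ell_j\,\EE\big[w_j|s_j'-\chi_j|\big],\qquad\ell_j=\tfrac12d^p(a_j^+,b_j^+)+\tfrac12d^p(a_j^-,b_j^-)>0.$$
Since $|s_j-\chi_j|=\frac12+|s_j-\frac12|$, inequality \eqref{eq:convex} with $\nu=\rho_\chi$ reads
$$\sum_j\ell_j\,\EE\big[w_j\big(\tfrac12+|s_j-\tfrac12|\big)\big]\ \leq\ \tfrac12\sum_j\ell_j\,\EE[w_j].$$
Thus $s_j=\frac12$ almost surely on $\{w_j>0\}$, which is the claim.

\medskip
iv) \emph{Continuation.} Let $\gamma_j^\pm:[0,1]\to M$ be the geodesic which starts at $b_j^\pm$, runs along the short side and reaches $a_j^\pm$ at time $1/N$. We apply Lemma \ref{lem:cont} to these geodesics together with the constant geodesics $b_j^\pm$. One measure has the weights $w_j/2$ on the constant geodesics and the other has them on the moving ones. For $k=0$ the two measures coincide, and for $k=1$ they are $\rho_0$ and $\rho_1$.

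It remains to check \eqref{eq:short}. We again suppress $j$. The initial data of $\gamma^\pm$ converge to $(y,\pm v)$. Hence $\gamma^\pm$ converges in $C^1$ to $t\mapsto\pm tv$, and uniformly in $t\in[0,1]$
$$\gamma^\pm(t)=\pm\Big(\frac{u-v}{2N}+tv\Big)+o(1)\Big(t+\frac1N\Big).$$
Condition \eqref{eq:short} is trivial if $\gamma_i$ is constant, so by symmetry let $\gamma_i=\gamma^+$, and put $t=s+2/N$. If $\gamma_l$ belongs to another rectangle, it holds for large $N$ by \eqref{eq:generic}. If $\gamma_l$ is $\gamma^+$ or $b^+=\gamma^+(0)$, it holds because $\gamma^+$ has length less than $r$ and so minimizes $\bar d$. Otherwise $\gamma_l(s)=\gamma^-(s')$ with $s'\in\{0,s\}$, and
$$\gamma^+(t)-\gamma^-(s')=\frac uN+\Big(t+s'-\frac1N\Big)v+o(1)\,t.$$
As $u\perp v$ and $t\geq2/N$, the main term has norm at least $\max\{|u|/N,\,t|v|/2\}$. For large $N$ we get
$$\bar d(\gamma^+(t),\gamma^-(s'))\geq\frac{|u|}{2CN}=\frac{3|v|}N\geq\frac2N|\dot\gamma^+|.$$

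Consequently $\rho_0$ and $\sum_j\frac{w_j}2([\gamma_j^+(1)]+[\gamma_j^-(1)])$ form a straight pair. As $N\to\infty$ this pair converges to $(\mu_0,\mu_1)$.
\end{proof}

To pass to general measures, let $V=(\{v\in TM:|v|\leq r\}\times\Omega)/G$, and define $e_k:V\to X$ by $e_k([v,\omega])=[\exp(kv),\omega]$ for $k\in\Z$.

\begin{corollary}\label{cor:split}
Let $p>1$ and let $\Lambda$ be a probability measure on $V$ with $(e_0)_*\Lambda\in\PP_p$. Then $(e_0)_*\Lambda$ and $\frac12(e_1)_*\Lambda+\frac12(e_{-1})_*\Lambda$ form a straight pair.
\end{corollary}
\begin{proof}
Identify $V$ with $V_0\times\Omega$, where $V_0$ is the relatively compact set of vectors of length at most $r$ based in $B_0$. The $\Omega$-marginal of $\Lambda$ is absolutely continuous with respect to $\P$. Divide $V_0$ into finitely many small Borel sets and collapse each of them to one of its points. The resulting pair is covered by Proposition \ref{prop:split}. As the mesh tends to zero, the displacements of $e_{-1},e_0,e_1$ tend to zero uniformly.
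\end{proof}

\section{Affinity}\label{s:affine}

We now prove Theorem \ref{thm:affine}. By Lemma \ref{lem:dense} it suffices to show that pairs of elementary measures are straight. We will use that straightness can be checked locally on a segment.

\begin{lemma}\label{lem:segment}
Let $\mu_0,\mu_1\in\PP_p$ and $\mu_t=(1-t)\mu_0+t\mu_1$. If there is $\delta>0$ such that $(\mu_s,\mu_t)$ is straight whenever $|s-t|\leq\delta$, then $(\mu_0,\mu_1)$ is straight.
\end{lemma}
\begin{proof}
For large $N$ the sequence $\Phi(\mu_{k/2N})$, $0\leq k\leq2N$, has vanishing second differences.
\end{proof}

\subsection{The case $p>1$}
Let $F:V\to V$ be the time one map of the geodesic flow. Let $\LL$ be the probability measure on $V$ induced by $\P$ and the Liouville measure on $TM$. It is $F$-invariant, and $(e_k)_*\LL=m$ for all $k$. For $\phi\in L^\infty(\LL)$ we put $U\phi=\phi\circ F^{-1}$ and
$$\partial\phi\ :=\ (e_1)_*(\phi\LL)-(e_0)_*(\phi\LL)\ =\ (e_0)_*\big((U\phi-\phi)\LL\big).$$

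\begin{lemma}\label{lem:est}
Let $c>0$ and $\mu\in\PP_p$, and suppose that $\mu\geq cm$ and $\mu+\partial\phi\geq cm$. If $L\in\N$ and $L\geq2\|\phi\|_\infty/c$, then
$$\W^p(\mu,\mu+\partial\phi)\ \leq\ L^{p-1}r^p\,\|\phi\|_{L^1(\LL)}.$$
\end{lemma}
\begin{proof}
Let $q=\frac1L(e_0,e_1)_*(\phi_+\LL)+\frac1L(e_1,e_0)_*(\phi_-\LL)$. Its first marginal is at most $cm$, the difference of its marginals is $\partial\phi/L$, and its cost is at most $r^p\|\phi\|_1/L$. Adding mass on the diagonal turns $q$ into a coupling of $\mu+\frac kL\partial\phi$ and $\mu+\frac{k+1}L\partial\phi$, for each $0\leq k<L$. Now use the triangle inequality.
\end{proof}

\begin{proposition}\label{prop:flow}
Let $p>1$. Under the assumptions of Lemma \ref{lem:est}, the pair $(\mu,\mu+\partial\phi)$ is straight.
\end{proposition}
\begin{proof}
Suppose first that $\phi=\psi-U^{-1}\psi$ with $\psi\in L^\infty(\LL)$. After adding a constant, $\psi\geq0$. We have
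$$\partial\phi=(e_1)_*(\psi\LL)-2(e_0)_*(\psi\LL)+(e_{-1})_*(\psi\LL).$$
Let $\nu$ lie on the segment from $\mu$ to $\mu+\partial\phi$, and let $t\geq0$ satisfy $2t\|\psi\|_\infty\leq c$. Let $\Lambda$ be the sum of $2t\psi\LL$ and of the nonnegative measure $\nu-2t(e_0)_*(\psi\LL)$, placed on the zero section. Corollary \ref{cor:split} shows that $(\nu,\nu+t\partial\phi)$ is straight, and Lemma \ref{lem:segment} gives the claim.

For general $\phi$ put $A_N\phi=\frac1N\sum_{k=0}^{N-1}U^k\phi$. The function $\phi-A_N\phi$ has the special form just treated. By the mean ergodic theorem, $A_N\phi$ converges in $L^1(\LL)$ to a $U$-invariant function $\phi^*$. The remainder $\phi_N=A_N\phi-\phi^*$ satisfies $\|\phi_N\|_\infty\leq2\|\phi\|_\infty$ and $\|\phi_N\|_1\to0$. Moreover,
$$\partial\phi_N=\partial A_N\phi=\tfrac1N(e_0)_*\big((U^N\phi-\phi)\LL\big)$$
has a density bounded by $2\|\phi\|_\infty/N$. Hence for large $N$
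$$\nu_N:=\mu+\partial(\phi-A_N\phi)=\mu+\partial\phi-\partial\phi_N\ \geq\ \tfrac c2m,$$
and $(\mu,\nu_N)$ is straight by the first part. Lemma \ref{lem:est}, applied to $-\phi_N$ with $L$ independent of $N$, shows that $\nu_N\to\mu+\partial\phi$ in $\PP_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine} for $p>1$]
Let $\mu_0,\mu_1$ be elementary. Joining their points to $o$ by chains with short steps, we can write $\mu_1-\mu_0$ as a finite sum of terms $w([z]-[y])$ with $w$ bounded and $d(y,z)\leq r/2$. For $0<\epsilon<\min\{1,r/4\}$ replace every $[y]$ by the average $[y]_\epsilon$ of $[y']$ over $y'\in B(y,\epsilon)$. This turns $\mu_i$ into a measure $\mu_{i,\epsilon}$ at distance at most $\epsilon$ from it.

The map $T_xM\ni v\mapsto(x,\exp v)$ is a diffeomorphism from $\{|v|\leq r\}$ onto $\{d\leq r\}$. So the product of the uniform distributions on $B(y,\epsilon)$ and $B(z,\epsilon)$ is the image of a bounded, compactly supported density on $TM$. It follows that each term $w([z]_\epsilon-[y]_\epsilon)$, and therefore $\mu_{1,\epsilon}-\mu_{0,\epsilon}$, has the form $\partial\phi$ with $\phi$ bounded. By Proposition \ref{prop:flow}, the two measures $(1-\epsilon)\mu_{i,\epsilon}+\epsilon m$ form a straight pair. Let $\epsilon\to0$.
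\end{proof}

\subsection{The case $p=1$}
Geodesics in $\PP_1$ branch, so Lemma \ref{lem:cont} is not available. Instead we find many Kantorovich potentials that are optimal for two measures at once.

\begin{proof}[Proof of Theorem \ref{thm:affine} for $p=1$]
Let $\mu_0,\mu_1$ be elementary. Let $S\subset M$ be a finite union of orbits which contains $o$ and the points of both measures, and which satisfies $d(\cdot,S)\leq r$. Put $\hat S=\{[s,\omega]:s\in S,\ \omega\in\Omega\}$.

\medskip
i) \emph{A graph on $S$.} Join distinct $s,s'\in S$ by an edge if they have a midpoint whose nearest points in $S$ are exactly $s$ and $s'$. This is the Gabriel graph of $S$. Its edges have length at most $2r$, and it is connected. Indeed, if $s,s'$ are not joined and $z$ is a midpoint, there is a third point $s''\in S$ with $d(z,s'')\leq d(s,s')/2$. Since geodesics do not branch, $d(s,s'')$ and $d(s'',s')$ are strictly smaller than $d(s,s')$. Connectedness follows by induction over the discrete set of distances.

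Let $e=(s_e,s_e')$ run through representatives of the finitely many orbits of edges. By connectedness and \eqref{eq:shift}, there are $j_e\in L^\infty(\Omega)$ with
$$\Delta:=\mu_1-\mu_0=\sum_ej_e\big([s_e']-[s_e]\big).$$
Near the midpoint of $e$ the function $d(\cdot,s_e)-d(\cdot,s_e')$ is smooth with nonzero gradient. As $\dim M\geq2$, for small $\delta>0$ we can choose four distinct \emph{auxiliary points} $z_e^{-1},z_e^0,\tilde z_e^0,z_e^1$ near the midpoint at which it takes the values $-\delta,0,0,\delta$. We arrange that distinct points of $S$ are more than $\delta$ apart, and that each auxiliary point is closer to both endpoints of its edge than to any other point of $S$, by a margin exceeding $\delta$.

Let $\lambda$ be the average of the measures $[y]$ over the endpoints and auxiliary points $y$ of the representative edges. Replacing $\mu_i$ by $(1-c)\mu_i+c\lambda$, and letting $c\to0$ at the end, we may assume that $\mu_0,\mu_1\geq c\lambda$. By Lemma \ref{lem:segment} it suffices to show that
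$$\zeta:=(\mu-t\Delta)\oplus(\mu+t\Delta)-\mu$$
vanishes whenever $\mu\pm t\Delta$ lie on the segment from $\mu_0$ to $\mu_1$ and $t>0$ is below a fixed threshold.

\medskip
ii) \emph{Common potentials.} Call a bounded Borel $1$-Lipschitz function $f$ on $X$ \emph{admissible} if for every $e$ and $\omega$ there is an auxiliary point $z$ of $e$ with
$$f([z,\omega])-f([s,\omega])=d(z,s)\qquad\text{for }s=s_e\text{ and }s=s_e'.$$
We claim that $\int f\,d\zeta=0$ for admissible $f$.

For a signed measure $J$ on $X\times X$ write $J_1,J_2$ for its marginals. Routing the flow $j_e(\omega)$ through the first such $z$ gives a signed measure $J$ with $J_2-J_1=\Delta$ that is concentrated on the set $\{f(\xi)-f(\eta)=D(\xi,\eta)\}$. The marginals of $|J|$ are at most $K\lambda$, with $K$ independent of $f$. Let $4Kt\leq c$, and put $\nu=\mu+t(|J|_2-|J|_1)$. The nonnegative measure $t(|J|\mp J)$ has first marginal at most $\mu\pm t\Delta$. Adding mass on the diagonal turns it into a coupling of $\mu\pm t\Delta$ and $\nu$, of cost $\int f\,d(\mu\pm t\Delta-\nu)$. So $\nu\in\PP_1$, and \eqref{eq:convex} gives
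$$\int f\,d(\mu+\zeta-\nu)\ \leq\ \W(\mu+\zeta,\nu)\ \leq\ \int f\,d(\mu-\nu).$$
Hence $\int f\,d\zeta\leq0$. After exchanging the coordinates and changing the sign of $J$, the same argument applies to $-f$.

\medskip
iii) \emph{$\zeta$ is concentrated on $\hat S$.} Let $T$ consist of $S$ and the orbits of the points $z_e^0$, and let $\Gamma\supset T$ be the union of all shortest paths from points of $T$ to $S$. The $G$-invariant functions
$$f^+(x)=d(x,S),\qquad f^-(x)=\max_{b\in T}\big(d(b,S)-d(b,x)\big)$$
satisfy $f^-\leq f^+$, with equality exactly on $\Gamma$. For $x\notin\Gamma$ choose $a\in\R$ and an open ball $B\ni x$ of radius less than $r$ on which $f^-<a<f^+$. The function $f=\max\{f^-,\min\{a,f^+\}\}$ equals $f^+$ on $T$ and so defines an admissible function on $X$. It is constant on $B$. Therefore it stays admissible if we add, on $B\times\Omega\subset X$, a function $\varphi(y)1_A(\omega)$ with $\varphi$ being $1$-Lipschitz and compactly supported in $B$. By ii), $\zeta$ vanishes on $B\times\Omega$.

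So $\zeta$ is concentrated over $\Gamma$, and likewise over the set $\tilde\Gamma$ defined with the points $\tilde z_e^0$. Now a point in the interior of a shortest path to $S$ has only one shortest path to $S$, whereas each $z_e^0$ and $\tilde z_e^0$ has two. Hence shortest paths from distinct points of this kind can meet only in $S$. Thus $\Gamma\cap\tilde\Gamma=S$.

\medskip
iv) \emph{Conclusion.} For a Borel set $A\subset\hat S$ put
$$f_A([x,\omega])=\min_{s\in S}\big(\delta1_A([s,\omega])+d(x,s)\big).$$
This function equals $\delta1_A$ on $\hat S$. It is admissible, as one sees by taking $z=z_e^k$ with $k=1_A([s_e',\omega])-1_A([s_e,\omega])$. By ii) and iii), $\zeta(A)=0$. Hence $\zeta=0$.
\end{proof}

\section{Reconstruction}\label{s:rec}

From now on both systems are ergodic. We turn the affine isometry $\Phi$ into a map between the suspensions and prove Theorem \ref{thm:main}.

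Let $\A$ be the vector lattice of bounded Borel Lipschitz functions on $X$, where functions that agree outside a negligible set are identified. Ergodicity provides a substitute for Dirac masses.

\begin{lemma}\label{lem:conc}
i) Let $y\in M$, $\P(A)>0$ and $\epsilon>0$. There is a bounded $w\geq0$ with $w[y]\in\PP_p$ and $\EE[w1_A]>1-\epsilon$.

ii) If $f\in\A$ and $\int f\,d\mu\geq0$ for all $\mu\in\PP_p$, then $f\geq0$ outside a negligible set.
\end{lemma}
\begin{proof}
i) The translates of $A$ cover almost all of $\Omega$. So there is a finite partition $C_0,\dots,C_k$ of $\Omega$ with $\P(C_0)<\epsilon$ and $C_i\subset\theta_{g_i}A$ for $i\geq1$. Put $g_0=id$. By \eqref{eq:shift}, the elementary measure $\sum_i1_{C_i}[g_iy]$ equals $w[y]$ for $w=\sum_i1_{C_i}\circ\theta_{g_i}$.

ii) By i), the set $\{\omega:f([y,\omega])<-\delta\}$ is null for all $y$ and $\delta>0$. Let $y$ run through a countable dense $G$-invariant set, and use the continuity of $f$ along leaves.
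\end{proof}

\begin{proposition}\label{prop:adjoint}
For each $h\in\A'$ there is a unique $\Phi^*h\in\A$ such that
$$\int h\,d\Phi(\mu)=\int\Phi^*h\,d\mu\qquad\text{for all }\mu\in\PP_p.$$
If $h$ is $L$-Lipschitz, so is $\Phi^*h$. The map $\Phi^*:\A'\to\A$ is an isomorphism of vector lattices, and $\Phi^*1=1$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:affine}, the function $\ell(\mu)=\int h\,d\Phi(\mu)$ is affine. So it extends linearly to the span of $\PP_p$. On $\PP_p$ it satisfies
\begin{equation}\label{eq:ell}
|\ell(\mu)-\ell(\nu)|\ \leq\ \min\{2\|h\|_\infty,\ L\,\W(\mu,\nu)\}.
\end{equation}
Fix $y,z\in M$. For measurable $u:\Omega\to[0,1]$, the measure $(1-u)[y]+u[z]$ is within distance $d(y,z)\EE[u]^{1/p}$ of $[y]$. By \eqref{eq:ell} and the Radon--Nikodym theorem there is $b_{y,z}\in L^1(\Omega)$ with
$$\ell(u[z]-u[y])=\EE[u\,b_{y,z}]\qquad\text{for all }u\in L^\infty(\Omega).$$
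Linearity and \eqref{eq:shift} give, almost surely,
\begin{equation}\label{eq:cocycle}
b_{x,y}+b_{y,z}=b_{x,z},\qquad b_{gy,gz}\circ\theta_g=b_{y,z}.
\end{equation}
We claim that almost surely
\begin{equation}\label{eq:bound}
|b_{y,z}|\ \leq\ \kappa:=\min\{2\|h\|_\infty,\ L\,d(y,z)\}.
\end{equation}
Suppose that $A=\{b_{y,z}>\kappa+\delta\}$ has positive measure for some $\delta>0$, and take $w$ from Lemma \ref{lem:conc}. The measures $\mu=w[y]$ and $\nu=w1_{\Omega\setminus A}[y]+w1_A[z]$ are at distance at most $d(y,z)$. But $\ell(\nu)-\ell(\mu)\geq(1-\epsilon)(\kappa+\delta)$, which contradicts \eqref{eq:ell} for small $\epsilon$. Since $b_{z,y}=-b_{y,z}$, this proves \eqref{eq:bound}.

Let $Q\ni o$ be a countable dense $G$-invariant subset of $M$. For $\omega$ in an invariant set of full measure, \eqref{eq:cocycle} and \eqref{eq:bound} hold for all points of $Q$ and all $g$. For such $\omega$ and $z\in Q$ put
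$$f([z,\omega])=\sup_{y\in Q}b_{y,z}(\omega).$$
This is well defined and bounded, and $f([z,\omega])-f([y,\omega])=b_{y,z}(\omega)$. So $f$ extends by continuity along the leaves to an $L$-Lipschitz element of $\A$. For an elementary measure $\mu=\sum_iw_i[y_i]$ with $y_i\in Q$ we get
$$\ell(\mu)-\ell([o])=\sum_i\EE[w_i\,b_{o,y_i}]=\int f\,d(\mu-[o]).$$
These measures are dense, so the identity between the outer terms holds on all of $\PP_p$. Adding a constant to $f$ gives $\Phi^*h$.

Uniqueness and positivity follow from Lemma \ref{lem:conc} ii). By uniqueness, $\Phi^*$ is linear, fixes $1$ and has the inverse $(\Phi^{-1})^*$, which is constructed in the same way. A linear bijection which is positive together with its inverse preserves maxima.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $\Theta$ be a Borel bijection between complements of negligible sets in $X$ and $X'$ which carries $D$ to $D'$. Assume that preimages of negligible sets are negligible. Then $\Theta_*m=m'$.
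\end{lemma}
\begin{proof}
Let $\mathrm{vol}_\xi$ be the unnormalized Riemannian volume on the leaf through $\xi$, and let $a=\min\{r,r'\}$. The measure $1_{\{D(\xi,\eta)<a\}}\mathrm{vol}_\xi(d\eta)\,m(d\xi)$ is symmetric, since it is induced by a multiple of $1_{\{d<a\}}\,m\otimes m\otimes\P$. Isometries of leaves preserve volume, so the same symmetry holds on $X'$ for $\nu=\Theta_*m$. By assumption $\nu$ comes from an equivariant random measure. By \eqref{eq:local}, the symmetry says that almost surely $\nu^\omega\otimes m'=m'\otimes\nu^\omega$ on $\{d'<a\}$. Thus $\nu^\omega$ is a multiple of $m'$ on each open ball of radius $a/2$, and hence on the connected manifold $M'$. The factor is an invariant function of $\omega$ with mean one, so it equals one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h_k$ and $h_k'$ be the functions from Lemma \ref{lem:hk} for $X$ and $X'$. Let $\mathcal C$ be the vector lattice over $\mathbb Q$ generated by $1$ and the $h_k'$. It is countable, consists of Lipschitz functions, and is dense in $C(X')$ by the Stone--Weierstrass theorem. Choose representatives of $\Phi^*h$ for $h\in\mathcal C$. For all $\xi$ outside one negligible set, $h\mapsto\Phi^*h(\xi)$ is a $\mathbb Q$-linear lattice homomorphism sending $1$ to $1$. It is continuous for the uniform norm and so extends to a lattice homomorphism on $C(X')$. Hence it is the evaluation at a point $\Theta(\xi)\in X'$.

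We have $\Phi^*h=h\circ\Theta$ for $h\in\mathcal C$. Therefore $\Theta$ is Borel and $\Phi(\mu)=\Theta_*\mu$ for all $\mu\in\PP_p$. The functions $\Phi^*h_k'$ are $1$-Lipschitz, so Lemma \ref{lem:hk} gives
$$D'(\Theta(\xi),\Theta(\eta))\ \leq\ D(\xi,\eta).$$
In particular, the preimage of a negligible set is a union of leaves. It is negligible because $\Theta_*m\in\PP_p'$.

In the same way $\Phi^{-1}$ yields a map $\Theta'$. The functions $h_k$ and $h_k\circ\Theta'\circ\Theta$ belong to $\A$ and have the same integral against every $\mu\in\PP_p$. By Lemma \ref{lem:conc} ii), $\Theta'\circ\Theta$ is the identity outside a negligible set, and so is $\Theta\circ\Theta'$. Thus $\Theta$ restricts to a bijection between complements of negligible sets. Neither it nor its inverse increases distances, so it carries $D$ to $D'$. By Lemma \ref{lem:volume} it is an isomorphism.

Finally, any isomorphism $\tilde\Theta$ inducing $\Phi$ satisfies $h_k'\circ\tilde\Theta=\Phi^*h_k'$ in $\A$ for all $k$. This proves uniqueness.
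\end{proof}

\begin{remark}
i) Ergodicity cannot be omitted. Let $M=\R^n$, and let $\Z^n$ act on the disjoint union of a fixed point and $(\Z/2\Z)^n$, with masses in the ratio $2^p:1$. Then $X$ consists of two tori with side lengths $1$ and $2$, and $\PP_p$ is the $\ell^p$ product of two isometric factors. The exchange of the factors is not induced by an isomorphism.

ii) The assumption $\dim M\geq2$ enters only through Theorem \ref{thm:affine}. Our argument for that theorem does not apply when both manifolds have dimension one, and we leave this case open.
\end{remark}

\section{Free actions}\label{s:free}

It remains to describe the isomorphisms of suspensions when the actions are essentially free. After removing negligible sets, all stabilizers are trivial.

\begin{proof}[Proof of Theorem \ref{thm:free}]
All leaves of $X$ are isometric to $M$, and all leaves of $X'$ to $M'$. By Theorem \ref{thm:main} we may therefore assume that $M=M'$. It is then enough to find a bijection, compatible with composition, between isomorphisms $X\to X'$ and isomorphisms of the induced actions.

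The class of $(k,\omega)$ in $Z$ defines the isometry $x\mapsto[kx,\omega]$ from $M$ onto a leaf. This identifies $Z$ with the set of all isometries from $M$ onto leaves, and $H$ acts by precomposition. Negligible subsets of $X$ correspond to $H$-invariant null sets in $Z$.

An isomorphism $\Theta$ gives the $H$-equivariant Borel bijection $\hat\Theta(z)=\Theta\circ z$. The image of the measure on $Z$ is $H$-invariant. By uniqueness of Haar measure, it is induced by a $G'$-invariant probability measure on $\Omega'$. That measure vanishes on invariant $\P'$-null sets, hence is absolutely continuous, and by ergodicity equals $\P'$. So $\hat\Theta$ is measure preserving.

Conversely, let $\hat\Theta$ be an isomorphism of the induced actions. An almost everywhere equivariant Borel map between standard Borel $H$-spaces agrees almost everywhere with a Borel map that is strictly equivariant on an invariant conull set \cite[Proposition B.5]{Z}. Applying this to $\hat\Theta$ and its inverse, we may assume that $\hat\Theta$ is a strictly equivariant bijection between invariant conull sets. Put $\Theta(z(x))=\hat\Theta(z)(x)$. This is well defined, because two isometries onto the same leaf differ by an element of $H$. By Lemma \ref{lem:volume}, $\Theta$ is an isomorphism. The two constructions are inverse to each other.
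\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:euclid}]
Let $\Theta$ be an isomorphism. On each leaf it is a Euclidean motion, and by ergodicity its linear part is a constant $R\in O(n)$. So
$$\Theta([x,\omega])=[Rx+a(\omega),\Psi(\omega)]$$
with Borel maps $a:\Omega\to[0,1)^n$ and $\Psi:\Omega\to\Omega'$. The identity $[g,\theta_g\omega]=[0,\omega]$ gives $a(\theta_g\omega)=a(\omega)-Rg$ modulo $\Z^n$. Hence $\exp(2\pi i\langle k,a\rangle)$ is an eigenfunction of $\theta$ for every $k\in\Z^n$. By weak mixing $a$ is constant. Therefore $R\Z^n\subset\Z^n$, so that $R$ is a signed permutation matrix. The same identity now gives $\Psi\circ\theta_g=\theta'_{Rg}\circ\Psi$. The map $\Psi$ is invertible and measure preserving because $\Theta$ is. Conversely, any such $R$ and $\Psi$ define an isomorphism by the formula above.

Entropy is unchanged by automorphisms of $\Z^n$, and Bernoulli shifts over $\Z^n$ are isomorphic if and only if their entropies agree \cite{OW}. This gives the last assertion.
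\end{proof}

\begin{example}[Factors of a Poisson process]
Let $\P$ be the law of a homogeneous Poisson process on $\R^n$, $n\geq2$, so that $\PP_p$ consists of $\Z^n$-equivariant factors of this process. The configurations in the unit cubes are i.i.d., so the action is a Bernoulli shift of infinite entropy. Hence the isometry class of $\PP_p$ does not depend on the intensity of the Poisson process. It differs from that of the space over any i.i.d.\ field on $\Z^n$ with finitely many values.
\end{example}

\end{document}
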